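# Using a Bounded Number of Orderings for Directed Cuts, with Multiple-Fault Troubleshooting as an Example

Claude

*Autonomous unpublished manuscript*

## Abstract

A redundant device fails only when several of its components fail together, and its Boolean kernel then states that the faults cut a directed network. We prove that all minimal cuts with at most $k$ arcs are captured by a family of arc orderings whose size depends on $k$ alone. The family can be built deterministically in linear time. This gives directed flow-augmentation with a number of outputs independent of the network. It also gives a linear-size structure that decides in constant time whether $k$ failures disconnect two terminals. For troubleshooting with at most $m$ faults we obtain a dichotomy by gate type: either all posteriors can be computed in linear time for every fixed $m$, or the Exponential Time Hypothesis excludes time $f(m)n^{o(m)}$. Redundant devices are on the linear side, although their ROBDDs can require $n^{\Omega(m)}$ nodes.

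## 1 INTRODUCTION

Machinery that must be dependable usually has backups, so that a unit keeps working as long as it is intact and one of its suppliers works. A Bayesian network for such a device has a large deterministic kernel. A breakdown is typically caused by a few simultaneous faults among very many components.

[Nielsen et al., 2000] reduce belief updating in a deterministic kernel to counting in a reduced ordered binary decision diagram (ROBDD). For single-fault models they give a variable ordering that yields quadratic size. With $m$ faults their bound contains the number of $m$-subsets of the causes, and they leave a practical bound open. The underlying question is whether $m$ has to appear in the exponent.

For redundant devices, no single ordering avoids this, but a bounded number of orderings does. Consider a directed network with terminals $s$ and $t$. Call an ordering of its arcs a *search* if every arc starts at $s$ or at the head of an earlier arc. Our main result is the following.

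> For every $k$ one can compute, in linear time, a family of searches whose size depends only on $k$, such that every arc of every minimal $s$–$t$ cut $Z$ with $|Z|\le k$ is the first arc of $Z$ in one of the searches.

The closest earlier result is the flow-augmentation theorem of [Kim et al., 2021]. It produces $2^{O(k^4\log k)}(\log n)^{O(k^3)}$ ways of adding arcs, such that each minimal cut of size at most $k$ becomes a minimum cut under one of them. Our result removes the dependence on $n$ from this number and makes the running time linear. [Ahi et al., 2025, Question 4] ask for a linear-size, constant-time oracle for $s$–$t$ reachability under $k\ge3$ failures, and achieve this up to logarithmic factors. We obtain such an oracle for every $k$. In both cases our dependence on $k$ is considerably worse than theirs.

Section 2 gives two examples and Section 3 fixes the terminology. The searches are constructed in Section 4. Section 5 derives the oracle and the flow-augmentation, and Section 6 gives linear-time propagation. Section 7 contains the dichotomy for troubleshooting. Section 8 compares the representation with ROBDDs and with earlier methods.

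## 2 TWO MOTIVATING EXAMPLES

Take two lines from $s$ to $t$, each with $q$ arcs that may fail. For every $x$, a reliable link leads from the tail of arc $x$ on the first line to the tail of arc $x$ on the second. A fault at $x$ on the first line and a fault at $y$ on the second disconnect $t$ exactly when $x\le y$. With fault odds $\omega_x$ and $\omega'_y$, these diagnoses have total weight

$$\sum_{y}\omega'_y\sum_{x\le y}\omega_x .$$

There are quadratically many diagnoses. Still, one comparison recognizes a diagnosis, and prefix sums give the total weight in linear time.

In general the relevant arcs do not lie on a few paths. Take a supply line $s=a_1\to\dots\to a_q$, a drain line $b_1\to\dots\to b_q=t$, and rungs $a_i\to b_i$. For $1<i<q$ the set

$$Z_i=\{a_i\to a_{i+1},\quad b_{i-1}\to b_i,\quad a_i\to b_i\}$$

is a minimal cut, and no path contains two rungs. Three searches nevertheless suffice for these cuts. The first begins with the supply line. The second begins with the first rung and the drain line. The third alternates between rungs and supply arcs. For every $i$, they first meet $Z_i$ in its three different arcs.

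## 3 NETWORKS, CUTS AND SEARCHES

A *network* is a directed multigraph $G=(V,E)$ with vertices $s\ne t$. Put $n=|V|$ and $N=|V|+|E|$. Paths are directed and may have length zero. The set of arcs leaving $U\subseteq V$ is $\delta(U)$. The notation $O_k(\cdot)$ hides a computable function of $k$. We use the word RAM and charge one step for an arithmetic operation on weights.

For $F\subseteq E$, let $A(F)$ be the set of vertices reachable from $s$ in $G-F$. Let $B(F)$ be the set of vertices from which $t$ is reachable in $G-F$. We call $F$ a *cut* if $A(F)\cap B(F)=\emptyset$. A cut $Z$ is inclusion-minimal if and only if each of its arcs leads from $A(Z)$ to $B(Z)$. In that case $Z=\delta(A(Z))$.

If $t$ is not reachable from $s$, all our tasks are trivial. Otherwise we may add arcs from $t$ to every other vertex and from every other vertex to $s$. These arcs lie on no simple $s$–$t$ path, so the minimal cuts are unchanged. We therefore assume that $G$ is strongly connected.

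**Definition 1.** A *search* is an ordering $O$ of $E$ in which the tail of each arc is $s$ or the head of an earlier arc. The set $S_O(e)$ consists of $s$ and the heads of the arcs before $e$. Relative to a cut $Z$, the search *finds* the first arc $z$ of $Z$ in $O$, and it *reaches* the vertices of $S_O(z)$.

A search lists the vertices in order of first appearance. The vertices it reaches form an initial segment of this list and belong to $A(Z)$. Note that $S_O(e)$ contains the tail of $e$ and both ends of every earlier arc.

A *backward search* $R$ is a search from $t$ in the reversed network. The corresponding set $T_R(e)$ consists of $t$ and the tails, in $G$, of the arcs before $e$ in $R$.

## 4 CONSTRUCTION OF THE SEARCHES

We shall extend a search along given paths, omitting the stretches on which it would meet the cut too early. The first step is to show that boundedly many choices of omitted stretches suffice.

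### 4.1 Choosing what to omit

An increasing chain of vertex sets is stored by recording when each vertex enters it. The first lemma is a bounded-value form of parametric minimum cut [Gallo et al., 1989].

**Lemma 1.** Let $X_1\subseteq\dots\subseteq X_q$ and $Y_1\subseteq\dots\subseteq Y_q$ be vertex sets in a digraph of size $N$. Put
$$\lambda_j=\min\{|\delta(U)|:X_j\subseteq U\subseteq Y_j\},$$
with $\min\emptyset=\infty$. In time $O_k(N+q)$ we can find all $j$ with $\lambda_j\le k$, together with their inclusion-least minimizers $U_j$. These sets form an increasing chain.

*Proof.* Give the original arcs capacity 1. Add vertices $\gamma_0,\dots,\gamma_q$ and arcs $\gamma_{j-1}\to\gamma_j$ of capacity $c_j$. Also add the following arcs of infinite capacity, whenever the index exists:

- $\gamma_j\to\gamma_{j-1}$ for each $j$;
- $\gamma_{j-1}\to v$, where $j$ is the first index with $v\in X_j$;
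- $v\to\gamma_j$, where $j$ is the last index with $v\notin Y_j$.

The source sides of the finite $\gamma_0$–$\gamma_q$ cuts are exactly the sets $\{\gamma_0,\dots,\gamma_{j-1}\}\cup U$ with $X_j\subseteq U\subseteq Y_j$. Such a cut has capacity $c_j+|\delta(U)|$.

Perform rounds $h=0,\dots,k$, maintaining $c_j=\max(0,h-\lambda_j)$. Initially all $c_j$ are zero. In round $h$ the least capacity for index $j$ is $\max(h,\lambda_j)$. Using at most $h+1$ augmentations, we either learn that all $\lambda_j$ exceed $h$ or obtain a maximum flow of value $h$.

In the latter case, the minimum cuts are the sets that contain $\gamma_0$, omit $\gamma_q$, and are closed in the residual graph. So $\lambda_j\le h$ exactly when the residual closure of $\{\gamma_0,\dots,\gamma_{j-1}\}$ omits $\gamma_j$. The original vertices in that closure then form $U_j$. The closures are nested, and one incremental traversal computes them all. Adding 1 to $c_j$ for the indices found establishes the invariant for the next round. The last round gives the answer. □

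Let $V_1,\dots,V_q$ be disjoint nonempty vertex sets, called *blocks*. An index $b$ is *exposed* by $Z$ if $V_b$ meets $B(Z)$. The next proof runs the branching used for important separators [Marx, 2006; Chen et al., 2008] on all prefixes of the block sequence at once. Its auxiliary arcs follow the idea of Marx's anti-isolation lemma (see [Pilipczuk and Wahlström, 2018]).

**Lemma 2.** In time $O_k(N)$ we can compute a family $\mathcal D$ of $2^{O(k\log k)}$ subsets of $\{1,\dots,q\}$ with the following property. Suppose that $|Z|\le k$ and that at most $k$ of the indices $1,\dots,j$ are exposed. Let $b^*$ be the largest exposed index below $j$, or 0 if there is none. Then some $D\in\mathcal D$ contains all exposed indices below $j$ and none of $b^*+1,\dots,j$.

*Proof.* Form $G'$ by adding, for each $b$, new vertices $\alpha_b,\beta_b$, an arc $e_b:\alpha_b\to\beta_b$, and arcs from $\beta_b$ to all of $V_b$. Put $X_j=\{\alpha_1,\dots,\alpha_j\}$.

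*A tree of chains.* Each node of the tree is a chain $(U_j)_{j\in J}$ returned by Lemma 1 with bound $2k$. At the root we use $Y_j=V(G')\setminus\{t\}$.

At any node, a given arc belongs to $\delta(U_j)$ for an interval of indices in $J$. Greedy interval colouring therefore assigns $2k$ colours so that the arcs of each $\delta(U_j)$ have different colours. There is one child for each colour. It keeps the indices $j$ for which $\delta(U_j)$ has an arc of that colour, and it applies Lemma 1 with $Y_j=U_j\setminus\{u_j\}$, where $u_j$ is the tail of that arc.

These sets $Y_j$ increase. Indeed, if $j<j'$ and $u_{j'}\in U_j$, then the arc chosen for $j'$ also leaves $U_j$, so $u_j=u_{j'}$. Since $U_j$ was the least minimizer, $\lambda_j$ is strictly larger at the child. We discard nodes with $J=\emptyset$. The tree thus has depth at most $2k$ and has $2^{O(k\log k)}$ nodes.

*A suitable node.* Given $Z$ and $j$, put $Z'=Z\cup\{e_b:b\le j\text{ exposed}\}$. Let $U$ be the set of vertices that cannot reach $t$ in $G'-Z'$. Then $X_j\subseteq U$, and $|\delta(U)|\le2k$ because $\delta(U)\subseteq Z'$. We claim that some node has $j\in J$ and $U_j\subseteq U$.

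Descend from the root, maintaining $X_j\subseteq U\cap Y_j$ and $|\delta(U\cap Y_j)|\le2k$. This invariant ensures $j\in J$. Submodularity and the minimality of $|\delta(U_j)|$ give
$$|\delta(U\cap U_j)|\le|\delta(U\cap Y_j)|+|\delta(U_j)|-|\delta((U\cap Y_j)\cup U_j)|\le2k .$$
If $U_j\not\subseteq U$, some path in $G'-Z'$ leads from $U_j$ to $t$. It leaves $U_j$ by an arc whose tail is outside $U$. Move to the child for the colour of this arc. The new set $U\cap Y_j$ equals the old set $U\cap U_j$, so the invariant is preserved. The descent must stop, which proves the claim.

*The family.* At each node, let $r(b)$ be the largest $i\in J$ with $i\ge b$ and $e_b\in\delta(U_i)$. If it exists, give $b$ the interval $[b,r(b)]$. Suppose this interval contains $x$, and let $i$ be the least element of $J$ with $i\ge x$. Then $e_b\in\delta(U_i)$. Hence at most $2k$ intervals contain $x$. Colour the intervals with $2k$ colours so that intersecting ones differ, and put every union of colour classes into $\mathcal D$.

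At the node from the claim, each exposed $b<j$ has $\beta_b\notin U_j$, and so $r(b)\ge j$. Let $D$ be the union of the colour classes of these indices. An index in $\{b^*+1,\dots,j\}$ lies in all of their intervals. It is therefore uncoloured or has a different colour from each of them, and it is not in $D$. □

### 4.2 Extending a search

A *track* $W$ is a sequence of vertex-disjoint simple paths. Number its vertices $1,2,\dots$ along the paths, one path after another. This number is the *position* $\pi(v)$, and $\pi(v)=0$ outside $W$. The position of an arc of $W$ is that of its tail.

**Lemma 3.** Given a search $O$ and a track $W$, we can compute in time $O_k(N)$ a set $\mathrm{Ext}(O,W)$ of $2^{O(k\log k)}$ pairs $(O',K)$, where $O'$ is a search and $K$ is a set of arcs of $W$, such that the following holds. If $Z$ is a minimal cut with $|Z|\le k$ and $O$ reaches a vertex $w$ of $W$, then for some pair either

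(a) $O'$ reaches the last vertex of a path of $W$, at a position at least $\pi(w)$; or

(b) $O'$ finds an arc $z\in K$ at a position at least $\pi(w)$, and reaches the heads of all arcs of $K$ at smaller positions than $z$.

*Proof.* Call a vertex of $W$ a *record* if its position exceeds that of every vertex listed earlier by $O$. Let the records be $\ell_1,\dots,\ell_q$. Their order by position agrees with their order in $O$. The block $V_b$ consists of $\ell_b$ and the subsequent vertices of its path, up to but excluding the next record. Apply Lemma 2 to these blocks.

For $D\in\mathcal D$, let $K$ consist of the arcs of $W$ whose tails lie in blocks $V_b$ with $b\notin D$. Each maximal subpath formed by $K$ begins at a record. Insert it into $O$ immediately after the first appearance of that record in $O$, or at the very beginning if the record is $s$. The inserted arcs then occur in order of position. Keeping only the first occurrence of each arc gives a search $O'$.

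Now fix $Z$, and let $\ell_i$ be the last record reached by $O$. Then $\pi(\ell_i)\ge\pi(w)$. Walk along $W$ from $\ell_i$ to the first vertex $v$ that either ends its path or is followed on $W$ by an arc $z\in Z$. Let $v\in V_j$. All of $\ell_1,\dots,\ell_j$ lie in $A(Z)$.

An exposed block among $V_1,\dots,V_j$ starts in $A(Z)$ and meets $B(Z)$, so it contains an arc of $Z$. Thus at most $k$ of these blocks are exposed. Conversely, suppose that $b<j$ and that an arc of $Z$ on $W$ has its tail in $V_b$. Its head is in $B(Z)$ by minimality, so it is not $\ell_{b+1}$. The head is therefore in $V_b$, and $b$ is exposed. Finally, the blocks $V_i,\dots,V_{j-1}$ lie on the walk and are not exposed.

Lemma 2 supplies a set $D$ containing every exposed $b<j$ and none of $i,\dots,j$. For this $D$, no arc of $K$ at a position below $\pi(v)$ belongs to $Z$. Moreover, $K$ contains the walk, and it contains $z$ if $z$ exists.

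The arcs of $K$ below position $\pi(v)$, and also $z$, lie on subpaths beginning at records $\ell_b$ with $b\le i$. They are therefore inserted before the first arc of $Z$ in $O$. If $z$ exists, this proves (b). Otherwise the path ends at $v$, so the subpaths beginning at these records contain no arc of $Z$. Then $O'$ reaches $\ell_i$ and the whole walk, which proves (a). □

### 4.3 The recursion

The next algorithm tries to reach vertices of large *height* $\tau$ using a set $H$ of arcs. The parameter $r$ bounds the number of cut arcs in $H$. The algorithm does not know the cut.

**Algorithm 1.** $\mathrm{Explore}(r,H,O,\tau)$, for $0\le r\le k$, $H\subseteq E$, a search $O$, and $\tau:V\to\{0,\dots,n\}$.

i) Go through the vertices in the order listed by $O$. From each unmarked vertex $x$, mark everything reachable in $H$ through unmarked vertices. If a newly marked vertex is higher than all previously marked ones, append to $W$ a simple path in $H$, through newly marked vertices, from $x$ to a highest one. Let $\pi$ be the position function of the resulting track.

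ii) Put $\mathcal A_0=\{O\}$. For $i=1,\dots,r+1$:

  a) Let $\mathcal P_i$ be the union of $\mathrm{Ext}(O'',W)$ over $O''\in\mathcal A_{i-1}$.

  b) If $i\le r$, let $\mathcal A_i$ be the union of $\mathrm{Explore}(r-1,H\setminus K,O'',\tau'')$ over all $(O',K)\in\mathcal P_i$, $O''\in\{O,O'\}$ and $\tau''\in\{\tau,\pi\}$.

iii) Return all searches occurring in the sets $\mathcal A_i$ and $\mathcal P_i$.

**Lemma 4.** Let $Z$ be a minimal cut with $|Z|\le k$ and $|Z\cap H|\le r$. Let $Q$ be a path in $H$ from a vertex $u$ reached by $O$ to a vertex $v$. If no returned search finds an arc of $Q$, then some returned search reaches a vertex of height at least $\tau(v)$.

*Proof.* We use induction on $r$. Suppose that no returned search reaches such a vertex.

Once step (i) has processed $u$, the vertex $v$ is marked. Hence some path of $W$ starts at a vertex $w$ listed no later than $u$ and ends at height at least $\tau(v)$. The search $O$ reaches $w$, and all later paths of $W$ end even higher. Our assumption therefore excludes alternative (a) of Lemma 3 at all positions from $\pi(w)$ onwards.

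We show that for $i=1,\dots,r+1$ some pair in $\mathcal P_i$ satisfies (b) with an arc $z_i$, where the positions of the $z_i$ are at least $\pi(w)$ and increase strictly. This contradicts $|Z\cap H|\le r$. For $i=1$, apply Lemma 3 to $O$ and $w$. This already settles the case $r=0$.

Let $i\le r$, and let $(O',K)$ be the pair for $z_i$. The path $Q$ avoids $z_i$, because $O'$ finds it. Let $v'$ be the tail of the first arc of $Q$ that lies in $K$ at a larger position than $z_i$. If there is no such arc, put $v'=v$. Let $u'$ be the head of the last arc of $K$ on the part of $Q$ up to $v'$. If there is none, put $u'=u$.

By (b), $u'$ is reached by $O'$ or by $O$. The part of $Q$ from $u'$ to $v'$ lies in $H\setminus K$, and no returned search finds one of its arcs. Also $|Z\cap(H\setminus K)|\le r-1$, since $z_i\in K$. The induction hypothesis thus applies to the recursive calls that start from the search reaching $u'$.

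If $v'=v$, the call with heights $\tau$ contradicts our assumption. Otherwise the call with heights $\pi$ yields a search in $\mathcal A_i$ that reaches a position at least $\pi(v')$, which is beyond $z_i$. Lemma 3, applied to this search, gives $z_{i+1}$. □

**Theorem 1.** Given a network and $k\ge2$, we can compute deterministically, in time $O_k(N)$, a family $\mathcal S$ of at most $2^{2^{O(k\log k)}}$ searches such that every arc of every minimal cut with at most $k$ arcs is found by a search in $\mathcal S$.

*Proof.* Run $\mathrm{Explore}(k,E,O,\tau)$ with any search $O$, where $\tau(t)=1$ and $\tau$ is zero elsewhere. Suppose that the arcs found form a proper subset of a minimal cut $Z$ with $|Z|\le k$. Then some $s$–$t$ path avoids them. By Lemma 4 some search reaches $t$, contradicting $t\notin A(Z)$.

Let $g=2^{O(k\log k)}$ bound the size of $\mathrm{Ext}$, and let $f_r$ be the largest output size at level $r$, with $f_{-1}=1$. Then
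$$f_r\le(2r+2)(4gf_{r-1})^{r+1},$$
which gives the stated bound. The number of calls depends only on $k$, and each does $O_k(N)$ work of its own. □

## 5 SEARCHES AS A REPRESENTATION OF THE KERNEL

Fix $\mathcal S$ as in Theorem 1, and let $\mathcal T$ be the corresponding family of backward searches.

**Definition 2.** The *rail* of $O\in\mathcal S$ and $R\in\mathcal T$ is
$$K(O,R)=\{e\in E:S_O(e)\cap T_R(e)=\emptyset\}.$$

**Lemma 5.** The orderings $O$ and $R$ are opposite on $K(O,R)$, and the arcs of this rail have different tails.

*Proof.* Let $e$ precede $e'$ in $O$, with both on the rail. If $e$ also preceded $e'$ in $R$, its ends would lie in $S_O(e')\cap T_R(e')$. So $e'$ precedes $e$ in $R$. The tail of $e'$ is then in $T_R(e)$, whereas the tail of $e$ is in $S_O(e)$. □

A *signature* is a pair of maps $\sigma:\mathcal S\to\{1,\dots,u\}$ and $\rho:\mathcal T\to\{1,\dots,u\}$ with the same image $I$, where $u\le k$. Let $K_{\sigma\rho}$ be the union of the rails $K(O,R)$ with $\sigma(O)=\rho(R)$. For $\bar y\in E^u$, let $A_{\sigma\rho}(\bar y)$ be the set of vertices reachable from $\bigcup_O S_O(y_{\sigma(O)})$ in $G-K_{\sigma\rho}$. The graph $G-K_{\sigma\rho}$ does not depend on $\bar y$.

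**Lemma 6.** Put $Z=\{y_i:i\in I\}$. The following are equivalent:

(a) $Z$ is a minimal cut, each $O\in\mathcal S$ finds $y_{\sigma(O)}$, and each $R\in\mathcal T$ finds $y_{\rho(R)}$.

(b) $A_{\sigma\rho}(\bar y)\cap T_R(y_{\rho(R)})=\emptyset$ for every $R\in\mathcal T$.

When they hold, $A_{\sigma\rho}(\bar y)=A(Z)$.

*Proof.* Write $A'=A_{\sigma\rho}(\bar y)$. Under (a), the sets $S_O(y_{\sigma(O)})$ lie in $A(Z)$ and the sets $T_R(y_{\rho(R)})$ lie in $B(Z)$. Hence $Z\subseteq K_{\sigma\rho}$. It follows that $A'\subseteq A(Z)$, and (b) holds.

Assume (b). An arc $e$ leaving $A'$ lies on a rail $K(O,R)$ with $\sigma(O)=\rho(R)=i$ for some $i$. By (b), $y_i$ lies on the same rail. If $e$ precedes $y_i$ in $O$, its head is in $A'$. If it follows $y_i$, then by Lemma 5 its tail is in $T_R(y_i)$, which is outside $A'$. Both are impossible, so $e=y_i$. As $s\in A'$ and $t\notin A'$, the set $Z$ is a cut with $A(Z)\subseteq A'$.

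Every arc of $Z$ has its tail in $A'$ and its head in some $T_R(y_{\rho(R)})$. By (b), it can neither precede $y_{\sigma(O)}$ in a search $O$ nor precede $y_{\rho(R)}$ in a backward search $R$. So the searches find the stated arcs. Each arc of $Z$ is found from both sides and hence leads from $A(Z)$ to $B(Z)$. Thus $Z$ is minimal. □

Condition (b) is a conjunction of comparisons. Fix the signature, $O$ and $R$. Let $a(e)$ be the least rank, in the vertex list of $R$, of a vertex reachable from $S_O(e)$ in $G-K_{\sigma\rho}$. Let $b(e)=|T_R(e)|$. There is no path from $S_O(e)$ to $T_R(e')$ in that graph exactly when
$$a(e)>b(e').\tag{1}$$
Both tables take values in $\{1,\dots,n\}$, and an incremental traversal computes them in time $O(N)$.

**Theorem 2.** In time $O_k(N)$ we can assign labels of $O_k(\log n)$ bits to the arcs such that, for any set $F$ of at most $k$ arcs, the labels of $F$ alone determine in time $O_k(1)$ whether $F$ is a cut. There is also a deterministic oracle for this question with $O_k(n)$ words and query time $O_k(1)$.

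*Proof.* Label each arc that lies on a rail with its entries in all the tables (1). Give the other arcs an empty label. By Theorem 1 and Lemma 6, $F$ contains a minimal cut if and only if some tuple of its rail arcs satisfies (b) for some signature. The number of comparisons needed depends only on $k$. By Lemma 5, each vertex is the tail of at most $|\mathcal S||\mathcal T|$ rail arcs. Storing their labels at that vertex gives the oracle. □

**Theorem 3.** In deterministic time $O_k(N)$ we can compute $2^{2^{O(k\log k)}}$ sets of new arcs such that every minimal cut with at most $k$ arcs is a minimum cut after one of the sets is added with infinite capacities.

*Proof.* Consider every choice of $u\le k$ rails, each ordered by its forward search. Remove from them the arcs that belong to more than one chosen rail, and discard the choice if a rail becomes empty. For each chosen rail, add arcs from $s$ to its first tail, from each head to the next tail, and from its last head to $t$. The resulting network carries a flow of value $u$.

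For a minimal cut $Z=\{z_1,\dots,z_u\}$, choose rails $K(O_i,R_i)$ such that $O_i$ and $R_i$ both find $z_i$. On rail $i$, the arcs before $z_i$ have both ends in $A(Z)$, and those after it have both ends in $B(Z)$. Hence $z_i$ is the only arc of $Z$ on that rail, so no arc of $Z$ is removed. Moreover, no new arc leaves $A(Z)$. Thus $Z$ remains a cut, and it is minimum. □

## 6 PROPAGATION USING SEARCHES

The weighted analogue of the count in [Nielsen et al., 2000] is the polynomial
$$\mathrm{Card}_k(\omega)=\sum_{\substack{F\text{ a cut}\\|F|\le k}}\ \prod_{e\in F}\omega_e .$$
The arcs added in Section 3 receive weight zero. We compile this polynomial into an arithmetic circuit with operations $+,-,\times$ and rational constants.

The first ingredient generalizes the prefix sums of Section 2. It is a discrete version of the integration of monotone step functions in [Chan, 2013].

**Lemma 7.** Let $y_1,\dots,y_u$ range over linearly ordered domains of size at most $N$. Suppose that $h$ constraints $\alpha(y_i)\le\beta(y_j)$ are given, each by two nondecreasing integer tables. The sum of $\prod_i w_i(y_i)$ over all solutions has a circuit in the weights $w_i(\cdot)$ of size $O_{u,h}(N)$, which can be built in that time.

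*Proof.* Constraints with $i=j$ are absorbed into the weights, and the case $u=1$ is a plain sum. For $u>1$, identify the domain of $y_u$ with $\{1,\dots,q\}$. By merging tables, write each remaining constraint on $y_u$ as $y_u>\phi(y_i)$ or $y_u\le\psi(y_j)$, with nondecreasing $\phi,\psi$ taking values in $\{0,\dots,q\}$. Include the constant bounds 0 and $q$, viewed as functions of $y_1$.

Split into cases according to the first lower bound $\phi$ attaining the maximum and the first upper bound $\psi$ attaining the minimum. In each case also require $\phi(y_i)\le\psi(y_j)$. These conditions have the permitted form, since a strict inequality can be expressed by adding 1.

With $P(x)=\sum_{y\le x}w_u(y)$, the sum over $y_u$ is $P(\psi(y_j))-P(\phi(y_i))$. Each of the two terms can be absorbed into the weight of one remaining variable. This leaves boundedly many instances with $u-1$ variables. □

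A set of faults may contain several minimal cuts. The second ingredient corrects for this using only nested cuts. For minimal cuts, write $Z\preceq Z'$ if $A(Z)\subseteq A(Z')$. This is a partial order, and
$$Z\preceq Z'\iff A(Z)\cap B(Z')=\emptyset\iff A(Z)\text{ contains no head of an arc of }Z'.\tag{2}$$
The forward implications are immediate. If the last condition holds, no path from $s$ in $G-Z$ uses an arc of $Z'$, which gives the first.

**Lemma 8.** For $F\subseteq E$, the sum of $(-1)^{r-1}$ over all nonempty chains $Z_1\prec\dots\prec Z_r$ of minimal cuts contained in $F$ is 1 if $F$ is a cut and 0 otherwise.

*Proof.* If $F$ is not a cut, there are no chains. Otherwise let $B_0$ be the set of vertices with a path to $t$ in $G$ that avoids $A(F)$. Let $Z_0\subseteq F$ be the set of arcs from $A(F)$ to $B_0$. Every $s$–$t$ path leaves $A(F)$ for the last time through $Z_0$, so $Z_0$ is a cut. It is minimal because $A(F)\subseteq A(Z_0)$ and $B_0\subseteq B(Z_0)$.

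Any minimal cut $Z\subseteq F$ has $A(Z)\supseteq A(F)$, and hence $B(Z)\subseteq B_0$. By (2), $Z_0\preceq Z$. Adding or removing $Z_0$ therefore pairs chains of opposite sign, leaving only the chain $\{Z_0\}$. □

**Theorem 4.** The polynomial $\mathrm{Card}_k$ has an arithmetic circuit of size $O_k(N)$, which can be built deterministically in time $O_k(N)$.

*Proof.* For each $u\le k$ we sum over tuples $\bar y$ of $u$ distinct arcs and divide by $u!$. A *pattern* is a nonempty sequence of signatures $(\sigma_c,\rho_c)$, $c=1,\dots,r$, with pairwise different images in $\{1,\dots,u\}$. The number of patterns depends only on $k$. Say that $\bar y$ *fits* a pattern if
$$A_{\sigma_c\rho_c}(\bar y)\cap T_R(y_{\rho_{c'}(R)})=\emptyset\qquad\text{for all }c\le c'\text{ and }R\in\mathcal T.\tag{3}$$

By Theorem 1, each minimal cut contained in $\{y_1,\dots,y_u\}$ determines one signature, which records the arcs found. By Lemma 6, the cases $c=c'$ of (3) say that the signatures of the pattern describe minimal cuts $Z_c$. By (2), the cases $c<c'$ then say that $Z_c\preceq Z_{c'}$. So the patterns fitted by $\bar y$ correspond bijectively to the chains in Lemma 8. It suffices to sum $\prod_i\omega_{y_i}$ over the tuples of distinct arcs fitting one pattern.

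Möbius inversion over the partitions of $\{1,\dots,u\}$ removes the requirement of distinctness. In each resulting term some variables are identified and their weights are multiplied. We compose the maps $\sigma_c,\rho_c$ with this identification and keep the graphs $G-K_{\sigma_c\rho_c}$ as they were. For each $c$, the two maps still have a common image.

Say that $O$ is *attached to $i$ at level $c$* if $\sigma_c(O)=i$, and likewise for $R$ and $\rho_c$. Suppose that $O$ and $R$ are attached to $i$ at levels $c\le c'$, respectively. Then (3) forces $y_i\in K(O,R)$. Restrict the domain of $y_i$ to the intersection of all these rails. A variable with nothing attached keeps the domain $E$, ordered arbitrarily.

On the restricted domain, Lemma 5 shows that every attached forward search is opposite to a fixed backward search attached at the last level containing $i$. So all attached forward searches induce the same order. Every attached backward search is opposite to a forward search attached at the first level containing $i$. Order the domain by the forward searches. As $y_i$ increases, each attached set $S_O(y_i)$ grows and each attached set $T_R(y_i)$ shrinks.

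Now (3) is a bounded conjunction of comparisons (1) in which both tables are nonincreasing. After a change of sign, Lemma 7 applies. □

## 7 TROUBLESHOOTING

Troubleshooting needs the posterior probability that each component is faulty. We use models with cause variables and deterministic system variables, as in [Nielsen et al., 2000], where the value 1 indicates a fault.

**Definition 3.** Let $\Gamma$ be a finite set of Boolean functions. A *$\Gamma$-model* has independent cause variables $C_1,\dots,C_n$, with $P(C_i=1)=p_i<1$, and system variables
$$X_i=C_i\vee g_i(\text{inputs of }X_i),\qquad g_i\in\Gamma .$$
Each input is an earlier system variable or a constant. The problem defining variable is $X_n$.

A disjunction describes a unit that needs all its suppliers. A conjunction describes a redundant unit that needs only one. A component with $p_i=0$ is called *reliable*.

### 7.1 Inserting evidence

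Let the likelihood of the evidence $\bar e$ be a function $L$ of at most $d$ system variables. This covers the observation $X_n=1$ and noisy actions whose parents are among these variables. We want the probabilities $P(C_i=1\mid\bar e,\ \sum_jC_j\le m)$, assuming that the condition has positive probability.

Put $\omega_i=p_i/(1-p_i)$, and let $L(F)$ be the likelihood when $F$ is the set of faulty components. Define
$$\Phi(\omega)=\sum_{|F|\le m}L(F)\prod_{i\in F}\omega_i .$$
The required posterior is $\omega_i\,(\partial\Phi/\partial\omega_i)/\Phi$. One backward pass through a circuit for $\Phi$ computes all partial derivatives in time linear in its size [Baur and Strassen, 1983; Darwiche, 2003].

### 7.2 The dichotomy

We use two known results. By [Post, 1941], a set of Boolean functions that contains both constants, and that is not of one of the three kinds in (a) below, generates by composition either $\oplus$ or both $\wedge$ and $\vee$. Counting $k$-cliques is #W[1]-hard [Flum and Grohe, 2004], and under the Exponential Time Hypothesis (ETH) they cannot be detected in time $f(k)n^{o(k)}$ [Chen et al., 2006].

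**Theorem 5.**

(a) Suppose that the nonconstant functions in $\Gamma$ are all conjunctions of variables, or are all disjunctions of variables, or each depend on a single variable. Then all $n$ posteriors of a $\Gamma$-model can be computed in $O_{m,d}(n)$ steps.

(b) For every other $\Gamma$, computing one posterior given only $X_n=1$ and the bound $m$ is #W[1]-hard in $m$, under parameterized Turing reductions. Under ETH it cannot be done in time $f(m)n^{o(m)}$.

*Proof.* (a) It suffices to build a circuit for $\Phi$ in linear time. First substitute the constant inputs and discard inessential ones.

For conjunctions, represent component $i$ by an arc $v_i\to v_i'$ of weight $\omega_i$. Add an arc $v_j'\to v_i$ for each input $X_j$ of $X_i$. Add $s\to v_i$ if the gate of $X_i$ is constantly 0. By induction, $X_i=0$ exactly when $v_i'$ is reachable from $s$ after the faulty arcs are deleted. Expand $L$ as a linear combination of at most $2^d$ products $\prod_{i\in T}X_i$. For each $T$, add arcs $v_i'\to t$ for $i\in T$. The product is 1 exactly when the faults form a cut. Give all auxiliary arcs weight zero and apply Theorem 4.

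For disjunctions, expand $L$ in the products $\prod_{i\in T}(1-X_i)$, as in Quickscore [Heckerman, 1989]. Such a product is either identically zero or says that no component in $T$, and no ancestor of one, is faulty. Its weight is a sum of elementary symmetric polynomials of degree at most $m$ in the other odds. These have circuits of size $O(mn)$.

For functions of one variable, the system variables form a forest. For each configuration of the $d$ variables, pass messages from the leaves to the roots, indexed by a state and a number of faults at most $m$.

(b) Fixing all but one argument of a nonconstant function in $\Gamma$ gives $Y$ or $\neg Y$. In the second case a reliable negation is available too. In both cases we obtain a component computing $C\vee Y$. With $Y=0$ it computes a copy of its cause.

Take a bipartite graph and assign a cause with prior $1/2$ to each vertex. Let $e(F)$ be the number of edges spanned by a vertex set $F$. Using further reliable components, we construct a system variable $Y$ as follows.

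- If $\wedge$ and $\vee$ are available, let $Y=\bigvee_{uv}(C_u\wedge C_v)$, taken over the edges. Then $Y=1$ exactly when $e(F)>0$.
- If $\oplus$ is available, copy the causes on the left. For each $v$ on the right, compute $P_v=\bigoplus_{u\sim v}C_u$ and then $(C_v\vee\neg P_v)\oplus\neg P_v=C_v\wedge P_v$. The sum of these modulo 2 is $Y=e(F)\bmod2$.

Let the problem defining variable be $C_0\vee Y$, where $C_0$ is a new cause with prior $1/2$. Its posterior is $a/(a+b)$. Here $a$ is the known number of vertex sets of size at most $m-1$, and $b$ counts the sets of size at most $m$ with $Y=1$. The posterior thus determines $\sum_{|F|\le m}x^{e(F)}$, where $x=0$ in the first case (with $0^0=1$) and $x=-1$ in the second.

Given a graph $G_0$, take $k$ copies of its vertex set on each side. Join $(i,u)$ on the left to $(j,v)$ on the right if $i=j$ and $u=v$, or if $i\ne j$ and $uv$ is an edge of $G_0$. Put $m=2k$. Let $e_{ij}(F)$ count the edges spanned by $F$ between left copy $i$ and right copy $j$.

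Evaluate the sum above for the $2^{k^2}$ graphs obtained by keeping a subset of the pairs $(i,j)$. Inclusion–exclusion then gives
$$\sum_{|F|\le2k}\ \prod_{i,j}\bigl(x^{e_{ij}(F)}-1\bigr).$$
A term is nonzero exactly when $F$ has one vertex in each of the $2k$ copies and spans all $k^2$ possible edges. The sum therefore equals $(x-1)^{k^2}k!$ times the number of $k$-cliques in $G_0$. The models have polynomial size and $m=2k$, which proves both claims. □

In the conjunctive case, any number of further system variables may be observed to be faulty at no additional cost. They are simply included in every set $T$.

## 8 RESULTS IN COMPARISON

We first show that no choice of variable ordering lets an ROBDD match Theorem 5(a). The construction couples many copies of the first example in Section 2.

**Theorem 6.** There is a constant $c>0$ such that, for every sufficiently large even $m$, there are arbitrarily large conjunctive models with the following property. Every ROBDD over the cause variables for "at most $m$ faults and $X_n=1$" has at least $n^{cm}$ nodes.

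*Proof.* Take a bipartite edge expander of bounded degree with $h=m/2$ vertices on each side, and give its edges *shift* 0. Add two perfect matchings, disjoint from it and from each other, with shifts 1 and $\ell$, where $\ell$ is large.

For each vertex create an $s$–$t$ line with fallible arcs $0,\dots,\ell^2+\ell$. Consider an edge $uv$ of shift $\theta$, with $u$ on the left. For $1\le x\le\ell^2$, add a reliable link from the tail of arc $x$ on line $u$ to the tail of arc $x+\theta$ on line $v$. This acyclic network is a conjunctive model with $n=O(h\ell^2)$ components. Fix the causes of the reliable components to 0, which does not enlarge an ROBDD.

Split the variable ordering into an early and a late part so that exactly half of the arcs numbered $1,\dots,\ell^2$ are early. Call $uv$ *heavy* if, for at least $\ell/(100h)$ values of $x$, arc $x$ of $u$ and arc $x+\theta$ of $v$ lie in different parts. Otherwise call it *light*.

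We claim that $\Omega(h)$ edges are heavy. If not, expansion shows that light edges of shift 0 connect a set $M$ containing at least 90% of the vertices. Moreover, $M$ spans a light edge of each added matching. The early sets of any two lines in $M$ differ in fewer than $\ell/50$ of the numbers $1,\dots,\ell^2$. So on a fixed line in $M$, for each $\theta\in\{1,\ell\}$, fewer than $\ell/20$ pairs $x,x+\theta$ in this range are split.

Arrange these numbers in an $\ell\times\ell$ array. At least 95% of its rows and 95% of its columns are unsplit. Hence at least 95% of its entries lie in one part. Every line in $M$ then has at least 90% of its entries in that part, contradicting the balance. This proves the claim.

Since degrees are bounded, the heavy edges contain an induced matching of size $\Omega(h)$. For each of its edges, retain at least $\ell/(200h)$ values $x$ whose two arcs are split in the same direction. Choose one retained $x$ per edge, and let these two arcs fail. On each unmatched line, let the first arc fail if the line is on the left and the last arc if it is on the right. Every such choice is a cut with $m$ faults.

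Two different choices use values $x<x'$ on some edge $uv$. Exchange their late parts. One of the two resulting assignments has its faults on these lines at $x'$ and $x+\theta$, so the link at $x'$ connects $s$ to $t$. Distinct choices therefore leave distinct subfunctions after the early part. The ROBDD has at least $(\ell/(200h))^{\Omega(h)}$ nodes, which is $n^{\Omega(m)}$ for large $\ell$. □

The table compares Theorems 2 and 3 with the bounds of [Kim et al., 2021, Theorem 1.2] and [Ahi et al., 2025, Corollary 1.6], for fixed $k$.

| Quantity | Earlier bound | This paper |
|---|---|---|
| Number of flow-augmentations | $(\log n)^{O(k^3)}$ | $O(1)$ |
| Time to construct them | polynomial | $O(N)$ |
| Size of the reachability oracle | $O(n\log n)$ | $O(n)$ |
| Query time | $O(\log n)$ | $O(1)$ |

The logarithmic factors in [Kim et al., 2021] come from colour-coding, which our construction avoids by means of Lemma 2. That paper also treats the more general star cuts, and [Anand et al., 2026] treat rooted cuts with an $n^{o(1)}$ loss. Theorem 3 covers neither variant.

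In undirected graphs, the small minimal cuts can be gathered in linear time into a graph of bounded treewidth [Marx et al., 2013]. [Bergé et al., 2019] use a different decomposition to count small undirected minimum cuts. [Kim et al., 2021] remark that treewidth reduction appears to have no directed counterpart. Theorem 1 serves as one for recognizing cuts and summing over them in linear time. Some bound on the number of faults is needed, since exact two-terminal reliability is #P-hard even in acyclic networks [Provan and Ball, 1983].

The dependence on $k$ is large. Our bound on the number of searches is doubly exponential, and the enumeration of signatures adds another exponential. The results settle the dependence on the size of the model, but the algorithms have not been implemented and we do not claim that they are practical.

## 9 CONCLUSION

All minimal cuts with at most $k$ arcs in a directed network are described by boundedly many searches, which can be found in linear time. The searches reduce the kernel of a redundant device to comparisons between stored numbers. This yields flow-augmentation with boundedly many outputs, constant-time evaluation of the kernel in linear space, and linear-time propagation.

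For the models of Definition 3, it also determines when the single-fault assumption can be relaxed without raising the degree of the running time. Under ETH, there is a bound on the degree independent of $m$ exactly for conjunctive, disjunctive and unary gates, and in these cases the time is linear. It remains open whether $2^{\mathrm{poly}(k)}$ searches suffice in Theorem 1.

## References

[Ahi et al., 2025] M. Ahi, K. Choudhary, S. Pande, Pushpraj and L. Saggi. Maximum-flow and minimum-cut sensitivity oracles for directed graphs. arXiv:2512.00153.

[Anand et al., 2026] A. Anand, T. Saranurak and B. Wang. Strong connectivity oracle for multiple failures via rooted flow-augmentation. arXiv:2611.10191.

[Baur and Strassen, 1983] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science* 22.

[Bergé et al., 2019] P. Bergé, B. Mouscadet, A. Rimmel and J. Tomasik. Fixed-parameter tractability of counting small minimum $(S,T)$-cuts. arXiv:1907.02353.

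[Chan, 2013] T. M. Chan. Klee's measure problem made easy. *FOCS*.

[Chen et al., 2006] J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72.

[Chen et al., 2008] J. Chen, Y. Liu, S. Lu, B. O'Sullivan and I. Razgon. A fixed-parameter algorithm for the directed feedback vertex set problem. *Journal of the ACM* 55.

[Darwiche, 2003] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM* 50.

[Flum and Grohe, 2004] J. Flum and M. Grohe. The parameterized complexity of counting problems. *SIAM Journal on Computing* 33.

[Gallo et al., 1989] G. Gallo, M. Grigoriadis and R. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing* 18.

[Heckerman, 1989] D. Heckerman. A tractable inference algorithm for diagnosing multiple diseases. *UAI*.

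[Kim et al., 2021] E. J. Kim, S. Kratsch, M. Pilipczuk and M. Wahlström. Flow-augmentation I: Directed graphs. arXiv:2111.03450.

[Marx, 2006] D. Marx. Parameterized graph separation problems. *Theoretical Computer Science* 351.

[Marx et al., 2013] D. Marx, B. O'Sullivan and I. Razgon. Finding small separators in linear time via treewidth reduction. *ACM Transactions on Algorithms* 9.

[Nielsen et al., 2000] T. D. Nielsen, P.-H. Wuillemin, F. V. Jensen and U. Kjærulff. Using ROBDDs for inference in Bayesian networks with troubleshooting as an example. *UAI*. arXiv:1301.3880.

[Pilipczuk and Wahlström, 2018] M. Pilipczuk and M. Wahlström. Directed multicut is W[1]-hard, even for four terminal pairs. *ACM Transactions on Computation Theory* 10.

[Post, 1941] E. L. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

[Provan and Ball, 1983] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing* 12.
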